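\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ck}{C_{\mathrm{key}}}

\title{A Short Proof of the Secret-Key Capacity for Discrete Correlated Sources and Reversely Degraded Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals observe correlated memoryless sources and wish to agree on a secret key over a memoryless wiretap channel. All alphabets are finite, there is no public discussion, and the eavesdropper observes no source. Khisti, Diggavi and Wornell gave lower and upper bounds on the secret-key capacity of this model and showed that they meet for parallel, reversely degraded channels. We give a short, self-contained proof of both bounds and of the capacity formula. The coding theorem rests on one application of Jensen's inequality to an i.i.d.\ codebook. This one estimate shows that the codebook represents the source, that the receiver can decode, and that the key is secret. At every rate below the lower bound, it also makes the error probability and the unnormalized leakage exponentially small.
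\end{abstract}

\section{Introduction}

Information theory offers two classical ways to supply a pair of terminals with a secret key. The first uses channel noise: over a wiretap channel~\cite{wyner}, a sender can deliver a message about which the eavesdropper learns almost nothing. The second uses correlated observations, which the terminals turn into a key by talking in public~\cite{maurer,ac}, possibly at a limited rate~\cite{cn}.

Khisti, Diggavi and Wornell~\cite{kdw} considered terminals that have both correlated sources and a wiretap channel. Their main result is a pair of bounds on the secret-key capacity, which coincide for parallel, reversely degraded channels. Their coding theorem links a Wyner--Ziv codebook, a wiretap codebook and a secret-key codebook. Its analysis needs covering and packing estimates, near-uniformity of the bin index, an auxiliary decoder for the eavesdropper, and the known equivocation of wiretap codes. Time-sharing and superposition coding are then added to reach the general case.

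In this paper we replace that analysis by one inequality. We run the system in reverse, choosing a uniform index first and generating both the sources and the channel input from its codewords. Each party then sees the output of a channel driven by an i.i.d.\ codebook. If the rate of such a codebook is below the mutual information, the output determines the index. If it is above, the output is almost independent of the codebook. Both facts follow from the same use of Jensen's inequality (Lemma~\ref{lem:code}). The first gives reliability. The second gives secrecy, and it also shows that the artificial source has almost the law of the true one. The converse is shortened too, by an auxiliary variable that makes the Csisz\'ar sum identity unnecessary. No coding theorem is quoted. We use only the basic properties of entropy and the inequalities of Jensen, Hoeffding, Pinsker and Fano.

The results proved are Lemma~1, Lemma~2 and Theorem~1 of~\cite{kdw}, in the numbering of the 2009 preprint. They concern finite alphabets, with no public discussion and no source at the eavesdropper. We do not revisit the variants in~\cite{kdw} that lift these restrictions.

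Several other proofs of the lower bound are known, each as part of a more general theorem. Prabhakaran, Eswaran and Ramchandran~\cite{per}, working independently of~\cite{kdw}, deduce it from a coding theorem for channels with state, by pairing the source description with the channel codeword. Bassi, Piantanida and Shamai~\cite{bps} use two source layers and several stages of binning. Both papers prove weak secrecy and refer to a further step for strong secrecy. The closest work is that of Bunin et al.~\cite{bunin}, who combine superposition coding with the likelihood encoder~\cite{scp} and take part of the index as the key; see also~\cite{lcv}. Our code is a pared-down instance of theirs. Their analysis, which aims at semantic security, relies on two strong soft-covering lemmas, one of them for superposition codes. Here all codewords are independent, and one elementary lemma does the work of both the covering lemmas and the decoding analysis.

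The individual devices are also known. The Jensen step comes from work on channel resolvability by Hayashi~\cite{hayashi} and by Hou and Kramer~\cite[eq.~(9)]{hk}, and Yassaee, Aref and Gohari~\cite{yag} use a similar step for decoding. Decoding from a source and a channel jointly, without binning, is due to Tuncel~\cite{tuncel}. The auxiliary variable in the converse is modelled on that of Wyner and Ziv~\cite{wz}. Our contribution is the reduction of the whole coding theorem to a single estimate.

Section~\ref{sec:problem} describes the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:ach} and~\ref{sec:upper} prove the two bounds, Section~\ref{sec:rev} derives the capacity, and Section~\ref{sec:concl} concludes. The Appendix removes two simplifying assumptions made in Section~\ref{sec:ach}.

\section{Problem Statement}
\label{sec:problem}

All alphabets are finite and logarithms are natural. A sequence is called \emph{negligible} if it is $O(e^{-\kappa n})$ for some $\kappa>0$.

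Fix $\beta>0$ and let $N=\lfloor\beta n\rfloor$. The sender observes $U^N$ and the receiver observes $V^N$, where the pairs $(U_i,V_i)$ are i.i.d.\ with law $p_{UV}$. Using $U^N$ and private randomness, the sender produces a key $K\in\mathcal K$ and an input $X^n$ to a memoryless channel $p_{YZ|X}$. The joint law is therefore
\[
p(u^N,v^N)\,p(k,x^n|u^N)\,p(y^n,z^n|x^n).
\]
The receiver computes an estimate $\hat K$ from $(V^N,Y^n)$, and the eavesdropper observes $Z^n$. A rate $R$ is \emph{achievable} if some sequence of codes with $\log|\mathcal K|=O(n)$ satisfies\footnote{The bound on $|\mathcal K|$ is implicit in~\cite{kdw}, where Fano's inequality is applied to $K$. Without it every rate would be achievable: let $K$ consist of $n^3$ fresh random bits with probability $1/n$, and let it be a constant otherwise.}
\[
\Pr(\hat K\ne K)\to0,\qquad H(K)\ge nR-o(n),\qquad I(K;Z^n)=o(n).
\]
We write $\Ck$ for the supremum of these rates.

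\begin{defn}
\label{def:rev}
The channel is a \emph{reversely degraded product channel} if $X$, $Y$ and $Z$ have $M$ components each, $p(y,z|x)=\prod_{i=1}^M p_i(y_i,z_i|x_i)$, and each subchannel satisfies either $X_i\to Y_i\to Z_i$ or $X_i\to Z_i\to Y_i$.
\end{defn}

\section{Statement of Main Results}
\label{sec:results}

Throughout, $T$ denotes a random variable with $T\to U\to V$, so that
\[
I(T;U|V)=I(T;U)-I(T;V).
\]
The two bounds hold for every channel in the model of Section~\ref{sec:problem}.

\begin{lemma}
\label{lem:lower}
Suppose that $(A,B)\to X\to(Y,Z)$ and
\begin{equation}
\beta I(T;U|V)\le I(A,B;Y).\label{eq:cons}
\end{equation}
Then
\begin{equation}
\Ck\ge R^-:=\beta I(T;V)+I(A;Y|B)-I(A;Z|B).\label{eq:lower}
\end{equation}
Every rate below $R^-$ is achievable with $\Pr(\hat K\neq K)$ and $I(K;Z^n)$ negligible.
\end{lemma}

Lemma~1 of~\cite{kdw} is the case in which $B\to A\to X$, so that $I(A,B;Y)=I(A;Y)$, and $I(B;Y)\le I(B;Z)$.

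\begin{lemma}
\label{lem:upper}
We have
\[
\Ck\le\max\,\{\beta I(T;V)+I(X;Y|Z)\},
\]
where the maximum is over independent $X$ and $T$ with $|\mathcal T|\le|\mathcal U|+1$ and $\beta I(T;U|V)\le I(X;Y)$.
\end{lemma}

\subsection{Reversely Degraded Parallel Channels}

\begin{thm}[Khisti, Diggavi and Wornell]
\label{thm:main}
In the model of Section~\ref{sec:problem}, a reversely degraded product channel has
\begin{equation}
\Ck=\max\Big\{\beta I(T;V)+\sum_{i=1}^M I(X_i;Y_i|Z_i)\Big\}.\label{eq:cap}
\end{equation}
The maximum is over mutually independent $X_1,\dots,X_M,T$ with $T\to U\to V$, $|\mathcal T|\le|\mathcal U|+1$ and
\begin{equation}
\beta\{I(T;U)-I(T;V)\}\le\sum_{i=1}^M I(X_i;Y_i).\label{eq:capcons}
\end{equation}
\end{thm}

\subsection{Remarks}

\begin{enumerate}
\item The objective in~\eqref{eq:cap} equals
\[
\Big(\beta I(T;V)+\sum_i I(X_i;Y_i)\Big)-\sum_i\min\{I(X_i;Y_i),I(X_i;Z_i)\}.
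\]
The code follows this expression. The terminals agree on an index whose rate is about the first term, and they discard a part of it whose rate is about the second.
\item Achievability depends on the channel only through $p_{Y|X}$ and $p_{Z|X}$. The theorem thus covers stochastically degraded subchannels, with~\eqref{eq:cap} evaluated on their physically degraded versions.
\end{enumerate}

\section{Achievability: Coding Theorem}
\label{sec:ach}

Here we prove Lemma~\ref{lem:lower} when $A$ and $B$ are independent and~\eqref{eq:cons} is strict. The Appendix treats the remaining cases. Take $(T,U,V)$ independent of $(A,B,X,Y,Z)$ and put
\[
\alpha=\beta I(T;V)+I(A;Y|B).
\]
Then $R^-=\alpha-I(A;Z|B)$, and the strict form of~\eqref{eq:cons} reads $\beta I(T;U)<\alpha+I(B;Y)$. Fix $0<R<R^-$; if there is no such $R$, there is nothing to prove. Let $R_0=(1-\eta)I(B;Y)$ and $R_1=\alpha-R-\eta$. For a small enough $\eta>0$,
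\begin{equation}
R+R_1<\alpha,\qquad R_1>I(A;Z|B),\qquad R_0+R+R_1>\beta I(T;U).\label{eq:rates}
\end{equation}

\subsection{Codebook Construction}

An index is a triple $w=(g,k,j)$ whose coordinates take $\lceil e^{nR_0}\rceil$, $\lceil e^{nR}\rceil$ and $\lceil e^{nR_1}\rceil$ values respectively. The codebook $\cC$ consists of mutually independent words
\[
T^N(w)\sim p_T^N,\qquad A^n(w)\sim p_A^n,\qquad B^n(g)\sim p_B^n .
\]

The \emph{reverse experiment} is as follows. Choose $W=(G,K,J)$ uniformly and independently of $\cC$. Generate $(U^N,V^N)$ from $T^N(W)$ through the memoryless channel $p_{UV|T}$. With independent noise, generate $(X^n,Y^n,Z^n)$ from $(A^n(W),B^n(G))$ through $p_{XYZ|AB}$. Since $T\to U\to V$ and $(A,B)\to X\to(Y,Z)$, the law $Q_c$ of this experiment given $\cC=c$ factors as
\begin{equation}
Q_c(u^N)\;Q_c(w,x^n|u^N)\;p(v^N|u^N)\;p(y^n,z^n|x^n).\label{eq:factor}
\end{equation}

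\subsection{Encoding and Decoding}

The codebook $c$ is fixed and public. On observing $u^N$, the sender draws $(W,X^n)$ from $Q_c(w,x^n|u^N)$, which is defined arbitrarily when $Q_c(u^N)=0$. It transmits $X^n$ and keeps the middle coordinate $K$ of $W$ as the key. The receiver finds an index maximizing $Q_c(w|v^N,y^n)$ and outputs its middle coordinate.

The law $P_c$ of the actual system is thus~\eqref{eq:factor} with the first factor replaced by $p_U^N(u^N)$. We analyze the reverse experiment, and return to $P_c$ in Section~\ref{sec:true}.

\subsection{A Random-Coding Lemma}

\begin{lemma}
\label{lem:code}
Let the pair $(S,O)$ consist of $n$ copies of a pair $(S',O')$ and $N$ copies of a pair $(S'',O'')$, all independent, and put $r=I(S';O')+\beta I(S'';O'')$. Either pair may be constant. Draw a list $\mathcal S=(S_1,\dots,S_L)$ i.i.d.\ from $p_S$, an independent uniform index $W$, and an output $O$ from $p_{O|S}(\cdot|S_W)$. Suppose that $\frac1n\log L\to\rho$.
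\begin{enumerate}
\item[(a)] If $\rho<r$, then $H(W|O,\mathcal S)$ is negligible.
\item[(b)] If $\rho>r$, then $I(\mathcal S;O)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $\lambda_w=p(O|S_w)/p(O)$ and $\Lambda=\sum_w\lambda_w$. Then $\Pr(W=w|O,\mathcal S)=\lambda_w/\Lambda$ and $p(O|\mathcal S)/p(O)=\Lambda/L$. Given $(W,S_W,O)$, each other word still has law $p_S$, so its $\lambda_w$ has conditional mean $1$. By Jensen's inequality,
\begin{equation}
\E\log\Lambda\le\E\log(\lambda_W+L).\label{eq:jensen}
\end{equation}
Subtracting $\E\log\lambda_W$, or $\log L$, from both sides gives
\begin{align*}
H(W|O,\mathcal S)&=\E\log(\Lambda/\lambda_W)\le\E\log(1+L/\lambda_W),\\
I(\mathcal S;O)&=\E\log(\Lambda/L)\le\E\log(1+\lambda_W/L).
\end{align*}
Since $(S_W,O)\sim p_{SO}$, the variable $\log\lambda_W$ is a sum of $n+N$ independent, uniformly bounded terms, and its mean is $nr+o(n)$. Let $\gamma=|r-\rho|/2$. By Hoeffding's inequality, outside an event of negligible probability we have $L/\lambda_W\le e^{-n\gamma}$ in case (a) and $\lambda_W/L\le e^{-n\gamma}$ in case (b). The relevant integrand is at most $e^{-n\gamma}$ outside that event and is $O(n)$ on it.
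\end{IEEEproof}

\subsection{Error Probability Analysis}

Let $\cC^B$ be the list of the words $B^n(g)$. Let $\cC_g$ be the list, indexed by $(k,j)$, of the pairs $(T^N(g,k,j),A^n(g,k,j))$. By the chain rule, and because $B^n(G)$ and $\cC_G$ are functions of $(G,\cC)$,
\begin{equation}
H(W|V^N,Y^n,\cC)\le H(G|Y^n,\cC^B)+H(K,J|V^N,Y^n,B^n(G),\cC_G).\label{eq:bob}
\end{equation}
Both terms are negligible by Lemma~\ref{lem:code}(a).

For the first term take $S=B^n$ and $O=Y^n$. The lemma applies because $A^n(W)\sim p_A^n$ is independent of $(G,\cC^B)$ and so acts as channel noise. Here $\rho=R_0<I(B;Y)=r$, unless $I(B;Y)=0$, in which case $G$ is constant.

For the second take $S=(T^N,A^n)$ and $O=(V^N,Y^n,B^n)$. The lemma applies because $\cC_G$ is an i.i.d.\ list and $\cC_G$, $(K,J)$ and $B^n(G)\sim p_B^n$ are independent. As $A$ and $B$ are independent, $r=\alpha$, and $\rho=R+R_1<r$ by~\eqref{eq:rates}.

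\subsection{Secrecy Analysis}

Let $\cC_{g,k}$ be the list, indexed by $j$, of the words $A^n(g,k,j)$. Then
\begin{align}
I(K;Z^n|\cC)&\le I(K;Z^n|G,\cC)\notag\\
&\le I(G,K,\cC;Z^n|B^n(G))\notag\\
&=I(\cC_{G,K};Z^n|B^n(G))\;\le\; I(\cC_{G,K};Z^n,B^n(G)).\label{eq:eve}
\end{align}
The first step holds because $K$ is independent of $(G,\cC)$, and the second because $B^n(G)$ is a function of $(G,\cC)$. The equality holds because the law of $Z^n$ given $(G,K,\cC)$ depends only on $B^n(G)$ and $\cC_{G,K}$.

The list $\cC_{G,K}$ is i.i.d., and $\cC_{G,K}$, $J$ and $B^n(G)$ are independent. We can therefore apply Lemma~\ref{lem:code}(b) with $S=A^n$ and $O=(Z^n,B^n)$. Since $\rho=R_1>I(A;Z|B)=r$, the right side of~\eqref{eq:eve} is negligible.

\subsection{Return to the True Source}
\label{sec:true}

Apply Lemma~\ref{lem:code}(b) to the list of all the words $T^N(w)$, with $S=T^N$ and $O=U^N$. Here $\rho=R_0+R+R_1>\beta I(T;U)=r$. The sequence $U^N$ depends on $\cC$ only through this list, and its unconditional law is $p_U^N$. Hence
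\begin{equation}
I(\cC;U^N)=\E\,D\big(Q_{\cC}(u^N)\,\|\,p_U^N\big)\label{eq:source}
\end{equation}
is negligible.

The left sides of \eqref{eq:bob}--\eqref{eq:source} are averages over the codebook. So there are a negligible $\varepsilon_n$ and, for each $n$, a codebook $c$ with
\[
H_{Q_c}(W|V^N,Y^n)+I_{Q_c}(K;Z^n)+D\big(Q_c(u^N)\,\|\,p_U^N\big)\le\varepsilon_n .
\]
Under $Q_c$ the key is uniform and leaks at most $\varepsilon_n$. The receiver errs with probability at most $\varepsilon_n$, because every distribution $q$ satisfies $1-\max q\le-\log\max q\le H(q)$.

The laws $P_c$ and $Q_c$ differ only in the first factor of~\eqref{eq:factor}. By Pinsker's inequality, their total variation distance $\delta$ is at most $\sqrt{\varepsilon_n/2}$. The actual error probability is thus at most $\varepsilon_n+\delta$. Couple the two systems so that they disagree with probability $\delta$. For large $n$, Fano's inequality then shows that the entropy of a variable with $m$ values differs between them by at most $\delta\log m+h(\delta)$, where $h$ is the binary entropy. This is negligible for each of $K$, $Z^n$ and $(K,Z^n)$, since $\log m=O(n)$. Therefore, under $P_c$, we have $H(K)\ge nR-o(1)$ and $I(K;Z^n)$ is negligible. \hfill$\blacksquare$

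\section{Proof of the Upper Bound (Lemma~\ref{lem:upper})}
\label{sec:upper}

Consider codes that achieve a rate $R$, and put $F=(K,Y^n)$. Fano's inequality gives $H(K|Y^n,V^N)=o(n)$, and so $H(K|Y^n)\le I(F;V^N)+o(n)$. The chain $(K,U^N,V^N)\to X^n\to(Y^n,Z^n)$ now yields the two block inequalities that also underlie the converse in~\cite{kdw}:
\begin{align}
nR-o(n)\le H(K|Z^n)&\le I(K;Y^n|Z^n)+H(K|Y^n)\notag\\
&\le I(X^n;Y^n|Z^n)+I(F;V^N)+o(n),\label{eq:c1}\\
I(F;U^N|V^N)&\le I(Y^n;U^N|V^N)+H(K|Y^n,V^N)\notag\\
&\le I(X^n;Y^n)+o(n).\label{eq:c2}
\end{align}

\emph{Channel terms.} Since the channel uses have independent noise,
\begin{equation}
I(X^n;Y^n|Z^n)=H(Y^n|Z^n)-\sum_iH(Y_i|X_i,Z_i)\le\sum_iI(X_i;Y_i|Z_i),\label{eq:sub}
\end{equation}
where $i$ indexes time. Now $H(Y|Z)$ is concave and $H(Y|X,Z)$ is linear in the input law. So the last sum is at most $nI(X;Y|Z)$, where the law of $X$ is the average of those of the $X_i$. Deleting $Z$ from this argument gives $I(X^n;Y^n)\le nI(X;Y)$.

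\emph{Source terms.} Let $T_i=(F,U^{i-1},V^{i-1},V_{i+1}^N)$. The sources are memoryless and $F\to U^N\to V^N$. Hence $T_i\to U_i\to V_i$, and
\begin{align*}
I(F;V^N)&=\sum_iI(F,V^{i-1};V_i)\le\sum_iI(T_i;V_i),\\
I(F;U^N|V^N)&=\sum_i\big[H(U_i|V_i)-H(U_i|F,U^{i-1},V^N)\big]=\sum_iI(T_i;U_i|V_i).
\end{align*}
Take an independent $\tau$ uniform on $\{1,\dots,N\}$, and set $T=(\tau,T_\tau)$ and $(U,V)=(U_\tau,V_\tau)$. Then $T\to U\to V$, and $(U,V)\sim p_{UV}$ is independent of $\tau$. The two right sides equal $NI(T;V)$ and $NI(T;U|V)$, so \eqref{eq:c1} and~\eqref{eq:c2} give
\begin{equation}
R\le\beta I(T;V)+I(X;Y|Z)+o(1),\qquad\beta I(T;U|V)\le I(X;Y)+o(1).\label{eq:single}
\end{equation}

\emph{Cardinality and limit.} Keep the conditional laws $p(u|t)$ fixed and vary the weights $p(t)\ge0$, subject to the $|\mathcal U|$ equations $\sum_tp(t)p(u|t)=p(u)$. These force $\sum_tp(t)=1$. Both $I(T;U)$ and $I(T;V)$ are affine in the weights. Hold their difference fixed, which is one more linear equation, and maximize $I(T;V)$. The maximum is attained at a vertex, where at most $|\mathcal U|+1$ weights are nonzero. We may thus assume $|\mathcal T|\le|\mathcal U|+1$ in~\eqref{eq:single}.

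The pair $(p_X,p_{T|U})$ now lies in a compact set that does not depend on $n$. Passing to a convergent subsequence removes the $o(1)$ terms. No term involves both $X$ and $T$, so they may be taken independent. \hfill$\blacksquare$

\section{Reversely Degraded Channels: Proof of Theorem~\ref{thm:main}}
\label{sec:rev}

For the converse, apply~\eqref{eq:sub} across the $M$ subchannels, with and without $Z$:
\[
I(X;Y|Z)\le\sum_{i=1}^MI(X_i;Y_i|Z_i),\qquad I(X;Y)\le\sum_{i=1}^MI(X_i;Y_i).
\]
The right sides depend only on the marginal laws of the $X_i$, which may therefore be taken independent. Lemma~\ref{lem:upper} then bounds $\Ck$ by the right side of~\eqref{eq:cap}.

For achievability, take independent $X_1,\dots,X_M,T$ satisfying~\eqref{eq:capcons}. Let $\mathcal I$ be the set of subchannels with $X_i\to Y_i\to Z_i$. Splitting the inputs as in~\cite{kdw}, put $A=(X_i)_{i\in\mathcal I}$ and $B=(X_i)_{i\notin\mathcal I}$. Then $I(A,B;Y)=\sum_iI(X_i;Y_i)$, so~\eqref{eq:cons} holds. Moreover,
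\[
I(A;Y|B)-I(A;Z|B)=\sum_{i\in\mathcal I}\big[I(X_i;Y_i)-I(X_i;Z_i)\big]=\sum_{i=1}^MI(X_i;Y_i|Z_i),
\]
because $I(X_i;Y_i|Z_i)$ equals the bracket for $i\in\mathcal I$ and vanishes otherwise. Lemma~\ref{lem:lower} completes the proof. \hfill$\blacksquare$

\section{Conclusions}
\label{sec:concl}

In the reverse experiment, representing the source, decoding the index and hiding the key are all questions about an i.i.d.\ codebook seen through a memoryless channel. Inequality~\eqref{eq:jensen} answers each of them. Together with a short converse, it yields the finite-alphabet bounds and capacity theorem of~\cite{kdw} without binning, superposition codebooks or an appeal to the wiretap coding theorem.

\appendix[Extension of Lemma~\ref{lem:lower} to the General Case]

\emph{Dependent $A$ and $B$.} We use Shannon strategies~\cite{shannon}. Independently of $B$, draw a vector $A'=(A_b)_b$ with $A_b\sim p_{A|B=b}$. Set $A=A_B$, and generate $(X,Y,Z)$ from $(A,B)$. This reproduces the given joint law. Since $A$ is a function of $(A',B)$ and $A'\to(A,B)\to(X,Y,Z)$, replacing $A$ by $A'$ changes no term of~\eqref{eq:cons} or~\eqref{eq:lower}.

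\emph{Equality in~\eqref{eq:cons}, with $I(A,B;Y)>0$.} Replace $T$ by an erasure symbol with probability $\theta>0$, independently of everything else. This multiplies both $I(T;U)$ and $I(T;V)$ by $1-\theta$, so~\eqref{eq:cons} becomes strict. Section~\ref{sec:ach} then covers any given $R<R^-$ once $\theta$ is small.

\emph{The case $I(A,B;Y)=0$.} Here $R^-\le\beta I(T;V)$ and $I(T;U|V)=0$. Together with $T\to U\to V$, the latter gives
\[
p_{T|U}(\cdot|U)=p_{T|UV}(\cdot|U,V)=p_{T|V}(\cdot|V)\quad\text{almost surely.}
\]
Call this random vector $\Pi$. Both terminals can compute it, so it is a common function of the sources in the sense of~\cite{gk}. Since $\Pi$ is the posterior of $T$ given $V$, we have $I(T;V)=I(T;\Pi)\le H(\Pi)$. The terminals take $K=\Pi^N$, and the sender transmits a constant. There is no error and no leakage, and the rate is $\beta H(\Pi)\ge R^-$. \hfill$\blacksquare$

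\end{document}
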